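# The Possible Improvements of a Learning Machine

Claude

*Autonomous unpublished manuscript*

A pattern of improvement for a learnable class $S$ of computable functions records, for some list of further functions, which parts of the list can be added to $S$ without loss of learnability. Case and Fulk showed that the pattern in which everything can be added is available for every $S$. For behaviorally correct learning, and for explanatory learning with finitely many anomalies, we determine all the patterns. They do not depend on $S$, and they have a description which does not mention computability. For ordinary explanatory learning we determine the patterns given by finite graphs, and there are strictly fewer. It follows that the Ex-learnable and the Bc-learnable classes, ordered by inclusion, are not elementarily equivalent. We also show that the first-order theory of the improvements of any one machine is recursively isomorphic to true second-order arithmetic.

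## 1. INTRODUCTION

Consider the functions of finite support. One machine Ex-identifies all of them, and it can be modified to identify all the polynomials too. It cannot be modified to identify all the self-describing functions, those $f$ for which $f(0)$ is a program for $f$, although these are trivial to identify on their own [3, 4]. So some additions to a learnable class are possible and others are not.

Wiehagen asked whether a learnable class can ever run out of infinite additions. Case and Fulk [5] proved that it cannot. Their theorem does not say how the available additions are related, for example, which of them exclude which others. The following definition captures all such information. In it $I$ is an identification criterion, regarded as a collection of classes of computable functions.

**Definition 1.** Suppose $S\in I$. A family $\mathcal F$ of subsets of $N$ is an *$I$-pattern over $S$* iff there are distinct computable functions $f_0,f_1,\ldots$ outside $S$ such that
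$$\mathcal F=\{J\subseteq N: S\cup\{f_j:j\in J\}\in I\}.$$

The list need not be effective, and it may contain every computable function outside $S$. The Case–Fulk theorem says that the power set of $N$ is always a pattern. We ask which families are patterns. The answer is given in terms of finite words.

A *divided word* $x=(u|v)$ is a finite word $\mathrm{word}(x)=uv$ cut into a left part $\mathrm{left}(x)=u$ and a right part $v$, either of which may be the empty word $\lambda$. It is *simple* iff its letters are distinct natural numbers. We obtain $x{\restriction}n$ from $x$ by deleting all letters except the numbers below $n$. We write $x\prec y$ iff $\mathrm{word}(x)$ is a prefix of $\mathrm{left}(y)$. An *antichain* is a set of divided words containing no $x$ and $y$, equal or not, with $x\prec y$.

**Definition 2.** The *word family* of a sequence $x_0,x_1,\ldots$ of simple divided words consists of those $J\subseteq N$ such that, for some $n$,
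$$\{x_j{\restriction}n: j\in J,\ j\ge n\}\ \text{ is an antichain.}$$

In Section 3 below we prove that, for $I=\mathrm{Bc}$ and for $I=\mathrm{Ex}^*$, *the patterns over every $S\in I$ are exactly the word families* (Theorem 1).

For example, the constant sequence $(\lambda|0)$ yields the Case–Fulk theorem. Alternating $(\lambda|0)$ with $(0|1)$ yields two infinite additions to $S$ such that no infinite part of one can be made together with an infinite part of the other. Thus, inside a suitable universe of functions, Wiehagen's maximal classes do exist.

Every Ex-pattern is also a word family, but here the converse fails. We determine exactly which patterns given by finite graphs occur (Theorem 2). It follows that the inclusion order alone distinguishes Ex from Bc (Corollary 1). Lastly, we find the exact difficulty of deciding first-order questions about this order (Theorem 3). Section 4 concerns earlier work and what remains open.

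## 2. PRELIMINARIES

We write $N$ for the natural numbers and $\varphi$ for an acceptable numbering of the partial computable functions [13]. The sequence of the first $n$ values of $f$ is $f[n]$, and we use the same notation for words. The prefix relation is $\sqsubseteq$. For $a\in N$, $\psi=^a f$ means that $\psi$ is wrong or undefined on at most $a$ arguments. For $a=*$ it means that this happens finitely often.

A machine $M$ is a total computable map from finite sequences to programs. It *$\mathrm{Ex}^a$-identifies* $f$ iff $M(f[n])$ converges to a $p$ with $\varphi_p=^af$. It *$\mathrm{Bc}^m$-identifies* $f$ iff $\varphi_{M(f[n])}=^mf$ for almost all $n$ [6, 8]. A class of computable functions belongs to a criterion iff one machine so identifies all its members. We omit the superscript $0$.

Throughout, $I$ is $\mathrm{Ex}^a$ with $a\in N\cup\{*\}$, or $\mathrm{Bc}^m$ with $m\in N$. Each such $I$ is closed under subclasses and under adding finitely many computable functions. Also $\mathrm{Ex}\subseteq\mathrm{Ex}^a\subseteq\mathrm{Ex}^*\subseteq\mathrm{Bc}\subseteq\mathrm{Bc}^m$ [6].

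With $I$ and $S\in I$ understood, a class $C$ disjoint from $S$ is *addable* iff $S\cup C\in I$. Two classes *conflict* iff their union is not addable.

Let $\psi_0,\psi_1,\ldots$ be an effective list of the partial computable functions on finite sequences. We say that $\psi_k$ *predicts* $f$ iff $\psi_k(f[h]){\downarrow}=f(h)$ for almost all $h$. A class is in Bc iff some $\psi_k$ predicts all its members [12]. Indeed, a machine $M$ gives the predictor $\sigma\mapsto\varphi_{M(\sigma)}(|\sigma|)$. Conversely, a machine can conjecture its input continued by iterating a predictor.

Letters of words come from $N\cup\Sigma$, where $\Sigma$ is a countably infinite, effectively numbered alphabet disjoint from $N$. An *event* is a set of words closed under extension. An event $V$ *catches* $(u|v)$ iff $uv\in V$ and $u\notin V$. We use two observations freely.

- A set $X$ of divided words is an antichain iff some event catches all its members. For an antichain one can take the event *generated by* $X$, which consists of the extensions of the words $\mathrm{word}(x)$, $x\in X$.
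- Deleting letters preserves $\prec$. Hence, if the condition in Definition 2 holds for $n$, it holds for all larger $n$.

A set of divided words is *monotone* iff, for all its members $x$ and $y$, $\mathrm{word}(x)\sqsubseteq\mathrm{word}(y)$ implies $\mathrm{left}(x)\sqsubseteq\mathrm{left}(y)$. A sequence $(x_j)$ of simple divided words is *tame* iff, for some $c$, each right part begins with a number below $c$ and $\{x_j{\restriction}c:j\in N\}$ is monotone.

## 3. RESULTS

**Theorem 1.** *Suppose $S\in I$.*

(a) *If $I$ is $\mathrm{Ex}^a$, with $a\in N\cup\{*\}$, or $\mathrm{Bc}$, then every $I$-pattern over $S$ is a word family.*

(b) *If $I$ is $\mathrm{Ex}^*$ or $\mathrm{Bc}^m$, then every word family is an $I$-pattern over $S$.*

(c) *For every $I$, the word family of each tame sequence is an $I$-pattern over $S$.*

*In* (b) *and* (c) *the added functions can be taken to be $0,1$-valued.*

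### 3.1. Every pattern is a word family

A *clock* is a total computable map $t$ from finite sequences to $N$ which is nondecreasing under extension. Put $t(f)=\sup_s t(f[s])\in N\cup\{\infty\}$. For Ex, the first assertion of the next lemma is essentially due to Freivalds and Wiehagen [7].

**Lemma 1.** *Let $I$ be $\mathrm{Ex}^a$ or $\mathrm{Bc}$. One can assign a number $\mu(f)$ to each computable $f$ so that a class $C$ is in $I$ iff some clock $t$ satisfies $\mu(f)\le t(f)<\infty$ for all $f\in C$.*

*If $I=\mathrm{Ex}^a$ with $a\in N$, then, for each clock $t$, there is a clock $t^+$ such that, for computable $f$, $t^+(f)<\infty$ iff $t(f)<\mu(f)$.*

*Proof. Case* (1). $I=\mathrm{Ex}^a$. Let $\mu(f)$ be the least $p$ with $\varphi_p\subseteq f$ and $\varphi_p=^af$.

Given a machine for $C$, patch its output on $f[s]$ at those arguments below $s$ where a wrong value appears within $s$ steps. For $f\in C$ the patched programs converge to a number at least $\mu(f)$. Their running maximum is the required clock.

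Conversely, suppose $t$ is given. On input $f[s]$, form the set of programs $p\le t(f[s])$ not seen within $s$ steps to contradict $f[s]$. Output a program, depending only on this set, which runs its members in parallel and returns the first value found. For $f\in C$ the set converges to $\{p\le t(f):\varphi_p\subseteq f\}$, which contains $\mu(f)$. So $f$ is identified.

Now let $a$ be finite. The inequality $t(f)<\mu(f)$ says that, for some $n$, $t(f)\le n$ and each $\varphi_p$ with $p\le n$ either gives a wrong value or diverges on $a+1$ arguments. This has the form $(\exists i)(\forall s)R(i,f[s])$ with $R$ decidable. Let $t^+(f[s])$ be the least $i\le s$ satisfying $R(i,f[s'])$ for all $s'\le s$, or $s+1$ if there is none.

*Case* (2). $I=\mathrm{Bc}$. Say that $\psi_p$ *errs* at $h$ iff $\psi_p(f[h]){\downarrow}\ne f(h)$. Let $\mu(f)$ be the least $n$ such that some $\psi_p$ with $p\le n$ predicts $f$ and errs at no $h\ge n$.

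If $\psi_p$ predicts all members of $C$, use as clock the maximum of $p$ and the numbers $h+1$ for the errors $h$ detected so far.

Conversely, suppose $t$ is given. On input $f[s]$, put $n=t(f[s])$. Discard each $p\le n$ seen within $s$ steps to err at some $h$ with $n\le h<s$. Return the first value $\psi_p(f[s])$ found among the remaining $p\le n$. For $f\in C$ and large $s$, no remaining predictor errs at $s$, and at least one is defined there. □

When $\mu(f)\le t(f)<\infty$ we say that $t$ *succeeds* on $f$. Given finitely many clocks $t_0,t_1,\ldots$, the *order word* of $f$ lists the $k$ with $t_k(f)<\infty$ in lexicographically increasing order of $(t_k(f),k)$. The successful clocks form a final segment of this word.

**Lemma 2.** *Let $I$ be as in Lemma 1. Suppose finitely many clocks are given, of which the first $n\ge1$ succeed on every member of $S$, while the others are infinite on every member of $S$. For each $f$ in a class $C$ disjoint from $S$, let $x_f$ be a division of the order word of $f$ whose right part begins with some $k<n$ such that $t_k$ succeeds on $f$. If $\{x_f:f\in C\}$ is an antichain, then $C$ is addable.*

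*Proof.* For $f\in S$ the order word is a permutation $w$ of $0,\ldots,n-1$. Put $x_f=(\lambda|w)$. The enlarged set is still an antichain, since no word in it is empty and no left part contains all the numbers below $n$. It is finite, so the event $V$ which it generates is decidable.

On input $f[s]$, list all the clocks in order of $(t_k(f[s]),k)$. Find the shortest prefix of the list which is in $V$, and report $t_k(f[s])$ for its last letter $k$. Report $0$ if there is no such prefix.

For $f\in S\cup C$ and large $s$, the list begins with the order word of $f$. Since $V$ catches $x_f$, the reports converge to $t_k(f)$ for some $k$ in the right part of $x_f$. Their running maximum is a clock which succeeds on $f$. □

*Proof of Theorem* 1(a). Let $f_0,f_1,\ldots$ define a pattern. List, noneffectively, all clocks $t_0,t_1,\ldots$ which succeed on every member of $S$. Let $x_j$ be the order word of $f_j$ with respect to $t_0,\ldots,t_{j-1}$, divided so that the right part consists of the successful clocks. For $j\ge n$, $x_j{\restriction}n$ is the corresponding divided word for $t_0,\ldots,t_{n-1}$.

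If $\{f_j:j\in J\}$ is addable, some $t_k$ succeeds on all its members. Take $n>k$. Then $k$ lies in the right part of $x_j{\restriction}n$ for all $j\in J$ with $j\ge n$, so these words form an antichain.

Conversely, if they form an antichain for some $n\ge1$, then $\{f_j:j\in J,\ j\ge n\}$ is addable by Lemma 2. The finitely many remaining functions can be added as well. □

### 3.2. Realizing finitely many words

For the converse we need functions which display a given word in the limit, but do not reveal where it is divided.

A function has *tag* $e$ iff its sequence of values begins with $0^e1$. Let $x=(u|v)$, with $uv=a_1\cdots a_l$. A computable $0,1$-valued function $f$ *spells* $x$ iff it has a tag $e$ such that $\varphi_e$ is total and there are programs $p_1,\ldots,p_l$ with
$$\lim_s\varphi_e(\langle i,s\rangle)=\langle a_i,p_i\rangle\quad(1\le i\le l),\qquad \varphi_{p_i}=^*f\quad(|u|<i\le l).$$
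It spells $x$ *exactly* iff this holds with $=$ in place of $=^*$.

**Lemma 3.** *Let $V$ be a decidable event. The class of functions which spell some divided word caught by $V$ is in $\mathrm{Ex}^*$. The class of those which do so exactly is in $\mathrm{Ex}$.*

*Proof.* Read the tag $e$. For larger and larger $s$, compute the pairs $\varphi_e(\langle i,s\rangle)$ for $1\le i\le s$. Find the least $i$, if any, for which the first $i$ letters form a word in $V$, and output the $i$th program. These outputs converge to some $p_i$ with $|u|<i\le l$. □

The next lemma is the main diagonalization.

**Lemma 4.** *Let $X$ be a finite set of divided words, and let $n\ge1$. There are functions $f_x$, for $x\in X$, with tags at least $n$, such that $f_x$ spells $x$ and, for each $k<n$, the set $\{x:\psi_k\text{ predicts }f_x\}$ is an antichain. If $X$ is monotone, the spelling can be made exact.*

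*Proof.* Add $(\lambda|\lambda)$ to $X$. This preserves monotonicity. Put $x\le y$ iff either $\mathrm{word}(x)$ is a proper prefix of $\mathrm{word}(y)$, or the words are equal and $\mathrm{left}(x)\sqsubseteq\mathrm{left}(y)$. This makes $X$ a finite rooted tree. Note that $x\prec y$ implies $x\le y$, and that $z\le x\prec y$ implies $z\prec y$.

A *position* is a pair $(y,\alpha)$, where $y\in X$ and $\alpha$ is a partial map from $\{0,\ldots,n-1\}$ to $\{z:z\le y\}$. It is *realized* iff some $f$ with tag at least $n$ spells $y$ (exactly, in the monotone case) and, for each $k<n$,
$$\psi_k\text{ predicts }f\ \Longrightarrow\ \alpha(k)\text{ is defined and }\alpha(k)\not\prec y.$$
An *extension of $\alpha$ at $y$* is an extension, possibly trivial, whose new values all equal $y$. By induction from the leaves, call $(y,\alpha)$ *good* iff $\alpha$ has an extension $\alpha'$ at $y$ such that $(y,\alpha')$ is realized and $(y',\alpha')$ is good for each child $y'$ of $y$.

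Suppose the root with the empty map is good. Going up the tree, we obtain maps $\alpha^y$, increasing with $y$, and functions $f_y$ realizing $(y,\alpha^y)$. If $x\prec y$ and $\psi_k$ predicts $f_x$, then $\alpha^y(k)=\alpha^x(k)\le x\prec y$. So $\psi_k$ does not predict $f_y$, and the lemma follows.

Suppose, then, for a contradiction, that the root with the empty map is not good. If $(y,\alpha)$ is not good, neither is $(y,\alpha')$ for any extension $\alpha'$ at $y$. Moreover, there is a $y'\ge y$ such that $(y',\alpha)$ is neither good nor realized. To find it, keep passing to a child which is not good for as long as the position is realized.

A *list* is a sequence of distinct numbers below $n$. By the preceding paragraph we can choose, for each list $r$, a position $(y_r,\alpha_r)$ which is neither good nor realized, so that
$$\alpha_\lambda=\emptyset,\qquad \alpha_{rk}=\alpha_r\cup\{k\mapsto y_r\},\qquad y_r\le y_{rk}.$$
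The numbers $d<|r|$ with $y_{r[d]}\prec y_r$ form an initial segment of $N$. Let $\beta(r)$ be its size. If $X$ is monotone, $\beta$ is nondecreasing under extension of lists. We now construct a function which realizes one of the positions $(y_r,\alpha_r)$.

The construction has a parameter $e$. At the start of Stage $s$ it has a binary string $\sigma_s$, where $\sigma_0=0^e1$. Each list of length less than $n$ has a *pointer* to one of the numbers below $n$ which it omits, initially the least. Following the pointers from $\lambda$ gives a list $q_s$ of length $n$. Some places of $\sigma_s$ are *open*, and each open place is labeled with a prefix of $q_s$. Initially all places are closed.

**Stage $s$.** Look for an open place $h$, with label $r'$, and an $i$ with $1\le i\le\beta(r')$, such that $\psi_k(\sigma_s[h])$ converges within $s$ steps, where $k$ is the $i$th letter of $r'$. If there are none, append a $0$ as a new open place with label $q_s$. Otherwise take the least $h$, and then the least $i$, and *act against $k$ at depth $i$* as follows.

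1. Set the bit at $h$ to differ from $\psi_k(\sigma_s[h])$.
2. Close all open places whose labels have length at least $i$. This includes $h$.
3. Advance the pointer of $q_s[i-1]$ cyclically to its next possible value.
4. Append a $0$ as a new open place with label $q_s[i-1]$.

Labels of open places remain prefixes of the current list. Each place is acted on at most once, so $f=\lim_s\sigma_s$ is a total function.

Let $\ell\le n$ be greatest such that there are only finitely many actions at depths at most $\ell$. Call a stage *late* iff it comes after all these actions. At late stages $q_s[\ell]$ is a fixed list $r=k_1\cdots k_\ell$. If $\ell<n$, there are infinitely many actions at depth $\ell+1$.

**Claim 1.** If $k<n$ does not occur in $r$, then $\psi_k$ does not predict $f$.

*Proof of Claim 1.* The pointer of $r$ cycles forever, so infinitely many late stages $s$ act against $k$ at depth $\ell+1$. After such a stage, every open place has a label of length at most $\ell$, and so is never acted on. Hence $\sigma_{s+1}\subset f$, and the error forced on $\psi_k$ is permanent. Different actions use different places. □

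**Claim 2.** If $1\le i\le\beta(r)$, then $\psi_{k_i}$ does not predict $f$.

*Proof of Claim 2.* Infinitely many places $h$ receive the label $r$ at late stages. This happens through actions at depth $\ell+1$ if $\ell<n$, and through stages without action if $\ell=n$. These places stay open forever. If $\psi_{k_i}(f[h])$ converged for one of them, every sufficiently large stage would act on a place at most $h$, which is impossible. □

For $d\le n$, let $b(d,s)$ be the least $b\le s$ such that no stage in $[b,s)$ acts at a depth at most $d$. Let $p(d,s)$ be the following program, which depends only on $e$, $d$, and $b(d,s)$. On input $h$, search for an $s'\ge b(d,s)$ such that, at the start of Stage $s'$, the place $h$ exists and either is closed or has a label $r'$ with $\beta(r')\le d$. Then output $\sigma_{s'}(h)$. For $d\le\ell$, $p(d,s)$ converges to a program $p(d)$.

**Claim 3.** If $\beta(r)\le d\le\ell$, then $\varphi_{p(d)}=^*f$. In the monotone case $\varphi_{p(d)}=f$.

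*Proof of Claim 3.* A bit output by $p(d)$ could later be changed only by an action at a depth at most $d$, and there is no such action. So $\varphi_{p(d)}\subseteq f$.

Suppose $\varphi_{p(d)}(h)$ diverges. Then $h$ stays open forever with a label $r'$ such that $\beta(r')>d\ge\beta(r)$. A place whose label is longer than $\ell$ is eventually closed, so $r'$ is a proper prefix of $r$. In the monotone case this is impossible. In general, such labels are assigned only by the finitely many actions at depths at most $\ell$. □

Taking $d=\ell$ shows that $f$ is computable.

By the recursion theorem with padding, choose $e\ge n$ so that $\varphi_e(\langle i,s\rangle)$ is computed from the construction with parameter $e$ as follows. Find the least $d\le n$ such that $\mathrm{word}(y_{q_s[d]})$ has an $i$th letter, and output that letter paired with $p(d,s)$. If there is no such $d$, output a fixed default value. Then $\varphi_e$ is total.

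For $1\le i\le|\mathrm{word}(y_r)|$, these outputs converge to the $i$th letter of $\mathrm{word}(y_r)$, paired with $p(d)$ for the least $d\le\ell$ such that $|\mathrm{word}(y_{r[d]})|\ge i$. If $i>|\mathrm{left}(y_r)|$, then $y_{r[d]}\not\prec y_r$, so $d\ge\beta(r)$. By Claim 3, $f$ spells $y_r$, exactly in the monotone case.

Finally, suppose $k<n$ and $\psi_k$ predicts $f$. By Claims 1 and 2, $k=k_i$ for some $i>\beta(r)$. Then $\alpha_r(k)=y_{r[i-1]}\not\prec y_r$. Thus $f$ realizes $(y_r,\alpha_r)$, a contradiction. □

**Lemma 5.** *For each set $Z$ of divided words there are events $V_0,V_1,\ldots$ with the following property. For all $z\in Z$ and $n\in N$, some $f$ with tag at least $n$ spells $z$ and is such that, for $k<n$, $\psi_k$ predicts $f$ only if $V_k$ catches $z$. If $Z$ is monotone, the spelling can be made exact.*

*Proof.* Write $Z$ as an increasing union of finite sets $Z_l$, $l\ge1$. Apply Lemma 4 to $Z_l$ and $l$. This gives functions $f_z^l$ and, for $k<l$, antichains $A_k^l=\{z\in Z_l:\psi_k\text{ predicts }f_z^l\}$.

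Pass to a subsequence of the $l$ along which the truth value of $z\in A_k^l$ converges for every pair $(z,k)$. The limit sets $A_k$ are antichains. Let $V_k$ be generated by $A_k$. For given $z$ and $n$, take $f=f_z^l$ with $l$ sufficiently far along the subsequence. □

### 3.3. Realizing every word family

The events $V_k$ may be very complicated, whereas Definition 2 allows a learner to depend on only finitely many letters. We therefore pad words with auxiliary letters. The padding makes a given event insensitive to all but finitely many letters, and yet it can be removed by an algorithm.

Let $P_k$ be the set of words over $\Sigma\cup\{0,\ldots,k-1\}$ in which no number occurs twice.

**Lemma 6.** *Let $V\subseteq P_k$ be closed under extension within $P_k$. There are $\sqsubseteq$-preserving maps $\mathrm{enc}:P_{k+1}\to P_k$ and $\mathrm{dec}:P_k\to P_{k+1}$ such that*

1. *$\mathrm{dec}$ is computable and $\mathrm{dec}(\mathrm{enc}(w))=w$;*
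2. *$\mathrm{enc}(w){\restriction}k=w{\restriction}k$ and $\mathrm{dec}(u){\restriction}k=u{\restriction}k$;*
3. *whether $\mathrm{enc}(w)\in V$ depends only on $w{\restriction}k$.*

*Proof.* Effectively partition $\Sigma$ into markers $\#_1,\#_2,\ldots$, an exit letter $\diamond$, and a code letter $\bar a$ for each $a\in\Sigma\cup\{k\}$. A word is *plain* iff it consists of exit and code letters. The *trace* of $u\in P_k$ is $u{\restriction}k$.

The following definitions are by downward induction on the length of a trace $\tau$. In them, $i$ ranges over the numbers below $k$ which are not in $\tau$.

A *plan* for $\tau$ is a triple $\pi=(b,j,(\pi_i)_i)$, where $b$ is a truth value, $\pi_i$ is a plan for $\tau i$, and
$$1\le j\le 2+\sum_i|\Pi(\tau i)|.$$
Here $\Pi(\tau)$ denotes the finite set of plans for $\tau$. A word $u$ of trace $\tau$ *follows* $\pi$ iff, for every plain word $v$,

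- the truth value of $uv\in V$ is $b$, and
- for each $i$ there is a $w\in\Sigma^*$ such that $uvwi$ has a $\pi_i$-entry.

A *$\pi$-entry* for $u$ is a word $w'\in\Sigma^*$, ending with its only occurrence of $\#_j$, such that $uw'$ follows $\pi$.

**Claim 4.** Every $u\in P_k$ has a $\pi$-entry for some plan $\pi$ for its trace.

*Proof of Claim 4.* We use downward induction on the trace $\tau$ of $u$. The *state* of a word $u'$ of trace $\tau$ has two components. The first is the truth value of $u'\in V$. The second is the set of pairs $(i,\pi')$ such that $u'wi$ has a $\pi'$-entry for some $w\in\Sigma^*$. By induction this set contains a pair for each $i$.

When $u'$ is extended by letters of $\Sigma$, the truth value can only change from false to true, and the set can only shrink. So the state changes at most $1+\sum_i|\Pi(\tau i)|$ times along any chain of such extensions.

Put $u_1=u\#_1$. Given $u_j$, if appending some plain $v$ changes the state, put $u_{j+1}=u_jv\#_{j+1}$. This process stops at a $j$ within the permitted range. Take $b$ and one pair $(i,\pi_i)$ for each $i$ from the state of $u_j$. Then $u_j$ follows $(b,j,(\pi_i)_i)$, and the part of $u_j$ after $u$ is the required entry. □

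Fix a plan for which $\lambda$ has an entry. Its iterated components assign a plan $\pi_\tau$, and hence a marker, to every trace $\tau$. We define $\mathrm{enc}$ so that $\mathrm{enc}(v)$ always follows the plan assigned to its trace $\tau$.

- Let $\mathrm{enc}(\lambda)$ be a $\pi_\lambda$-entry for $\lambda$.
- For $a\in\Sigma\cup\{k\}$, let $\mathrm{enc}(va)=\mathrm{enc}(v)\bar a$.
- For $i<k$, let $\mathrm{enc}(vi)=\mathrm{enc}(v)\diamond w\,i\,w'$, where $w\in\Sigma^*$ and $w'$ is a $\pi_{\tau i}$-entry for $\mathrm{enc}(v)\diamond w\,i$.

This gives property 3.

The decoder reads from left to right and copies every number. At the start, and after each number, it ignores auxiliary letters until it meets the marker assigned to the trace read so far. It then outputs $a$ for each code letter $\bar a$, until it meets $\diamond$ or a number. After $\diamond$ it ignores auxiliary letters until the next number. It suppresses any repeated output of $k$. The decoder needs only a finite table of markers, so it is computable. Properties 1 and 2 follow from the definitions. □

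**Lemma 7.** *Let $\mathcal F$ be the word family of $(x_j)$. There are distinct computable $0,1$-valued functions $g_j$ such that $\{g_j:j\in J\}$ is in $\mathrm{Ex}^*$ for $J\in\mathcal F$, and is not in $\mathrm{Bc}$ for $J\notin\mathcal F$. If $(x_j)$ is tame, $\mathrm{Ex}^*$ can be replaced by $\mathrm{Ex}$.*

*Proof.* In the general case, put $c=0$ and let $Z$ consist of all divisions of words in $P_0$.

In the tame case, let $c$ witness tameness. Let $Z$ consist of the divisions $z$ of words in $P_c$ such that the right part of $z$ begins with a number and $z{\restriction}c\in\{x_j{\restriction}c:j\in N\}$. This $Z$ is monotone. Indeed, if $\mathrm{word}(z)\sqsubseteq\mathrm{word}(z')$, then $\mathrm{left}(z')$ contains at least as many numbers as $\mathrm{left}(z)$, and each divider stands immediately before the next number.

Take the events $V_k$ given by Lemma 5 for $Z$. For $n\ge c$ we define $\sqsubseteq$-preserving maps $E_n:P_n\to P_c$ and $D_n:P_c\to P_n$. Both $E_c$ and $D_c$ are the identity. Given $E_n$, apply Lemma 6 to $E_n^{-1}(V_{n-c})$, and put $E_{n+1}=E_n\circ\mathrm{enc}$ and $D_{n+1}=\mathrm{dec}\circ D_n$. Each $D_n$ is computable. For $c\le n<n'$ and $w\in P_{n'}$, Lemma 6 gives
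$$D_n(E_{n'}(w)){\restriction}n=w{\restriction}n,\tag{1}$$
$$E_{n'}(w)\in V_{n-c}\iff E_{n+1}(w{\restriction}n)\in V_{n-c}.\tag{2}$$

Consider $x_j=(u|v)$. Choose $n_j>j+c$ larger than all its letters, and write $E$ for $E_{n_j}$. Let $z_j$ be the following division of $E(uv)$. In the general case, divide after $E(u)$. In the tame case, divide immediately before the first letter $i$ of $v$. This is a number below $c$, so it occurs exactly once in $E(uv)$.

In both cases $z_j\in Z$ and $E(u)\sqsubseteq\mathrm{left}(z_j)$. Moreover, for $c\le n<n_j$,
$$D_n(\mathrm{word}(z_j)){\restriction}n=(uv){\restriction}n,\qquad D_n(\mathrm{left}(z_j)){\restriction}n=u{\restriction}n.\tag{3}$$
This is (1), except for the second equation in the tame case. There $E(u)\sqsubseteq\mathrm{left}(z_j)\sqsubseteq E(ui)$, so the left side lies between $u{\restriction}n$ and $(u{\restriction}n)i$. It does not contain $i$, since $D_n$ preserves the numbers below $c$.

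By Lemma 5, choose functions $g_j$ with increasing tags such that $g_j$ spells $z_j$ (exactly, in the tame case) and, for $k\le j$, $\psi_k$ predicts $g_j$ only if $V_k$ catches $z_j$.

Suppose $J\in\mathcal F$, with witness $n\ge c$. Let $U$ be the event generated by the finite antichain $\{x_j{\restriction}n:j\in J,\ j\ge n\}$. The extensions of the words $w\in P_c$ with $D_n(w){\restriction}n\in U$ form a decidable event. By (3), it catches $z_j$ for all $j\in J$ with $j\ge n$. Lemma 3 and closure under finite additions give the required learnability.

Suppose, conversely, that $\psi_k$ predicts $g_j$ for all $j\in J$. Put $n=k+c$, and let $U$ consist of the extensions of the words $w\in P_n$ with $E_{n+1}(w)\in V_k$. Let $j\in J$ with $j\ge n$, and use the notation above. Since $V_k$ catches $z_j$, we have $E(uv)\in V_k$ and $E(u)\notin V_k$. By (2), $U$ catches $x_j{\restriction}n$. Hence $J\in\mathcal F$. □

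*Proof of Theorem* 1(b) *and* (c). It remains to move the functions $g_j$ away from $S$. We do this with a version of the dichotomy in [5].

Let $M$ be a machine which $\mathrm{Bc}^m$-identifies $S$, where $m$ is the anomaly bound if $I=\mathrm{Bc}^m$, and $m=0$ otherwise. We find a computable sequence of binary strings $\rho_0,\rho_1,\ldots$ such that no function
$$\Gamma(g)=\rho_0\,g(0)^{2m+1}\rho_1\,g(1)^{2m+1}\cdots,\qquad g:N\to\{0,1\},$$
is in $S$. Call a binary string $\sigma$ *vulnerable* iff $\varphi_{M(\sigma)}$ converges on at least $m+1$ arguments $\ge|\sigma|$.

*Case* (1). Every binary string has a vulnerable extension. Then, from any binary string, we can effectively find a vulnerable extension $\sigma$, and extend it further to contradict $\varphi_{M(\sigma)}$ on $m+1$ arguments. Once $\rho_0,\ldots,\rho_{n-1}$ are chosen, there are $2^n$ strings which can precede $\rho_n$. Treat them in turn in this way, each time lengthening $\rho_n$. Then, on each $\Gamma(g)$, infinitely many conjectures of $M$ have more than $m$ errors.

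*Case* (2). Some binary string has no vulnerable extension. Let it be $\rho_0$, and let the other $\rho_n$ be empty. On each $\Gamma(g)$, almost all conjectures of $M$ have finite domain.

Put $f_j=\Gamma(g_j)$, with $g_j$ from Lemma 7. If $C$ is in Ex or in $\mathrm{Ex}^*$, then so is $\Gamma(C)$, since each anomaly turns into at most $2m+1$ anomalies. If $\Gamma(C)\in I$, then $\Gamma(C)$ is addable: run its learner while the input is an initial segment of some $\Gamma(g)$, which is decidable, and otherwise run the $I$-learner for $S$.

Conversely, if $\Gamma(C)$ is addable, it is in $\mathrm{Bc}^m$. From a program for $\Gamma(g)$ with at most $m$ anomalies we compute $g(n)$ by waiting for $m+1$ equal values among its $2m+1$ copies. So $C\in\mathrm{Bc}$. By Lemma 7, the pattern of $(f_j)$ is $\mathcal F$. □

### 3.4. Finite graphs, and the difference between Ex and Bc

**Definition 3.** A finite simple graph $G$ *occurs over* $S$ iff there are pairwise disjoint infinite classes $C_i$, one for each vertex and each disjoint from $S$, with the following property. A class $X\subseteq\bigcup_iC_i$ is addable iff the vertices $i$ with $X\cap C_i$ infinite are pairwise nonadjacent.

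We call $G$ a *word graph* iff its vertices can be assigned simple divided words $x_i$, with nonempty right parts, so that $i$ and $i'$ are adjacent iff $x_i\prec x_{i'}$ or $x_{i'}\prec x_i$. It is a *monotone word graph* iff the set of these words can be chosen to be monotone.

**Theorem 2.** *Suppose $S\in I$. If $I$ is $\mathrm{Ex}^*$ or $\mathrm{Bc}$, the graphs occurring over $S$ are exactly the word graphs. If $I=\mathrm{Ex}^a$ with $a\in N$, they are exactly the monotone word graphs.*

*Proof.* To realize a graph, list the word of each vertex infinitely often and apply Theorem 1(b) or (c). In the monotone case this sequence is tame, with $c$ larger than all its letters.

For the converse we use only the following two consequences of occurrence.

(i) If $i$ and $i'$ are equal or nonadjacent, then $C_i\cup C_{i'}$ is addable.

(ii) Whenever each $C_i$ is partitioned into finitely many pieces, one can choose a nonempty piece from each so that the pieces of adjacent vertices conflict.

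Choose clocks $t_0,\ldots,t_{n-1}$, each succeeding on every member of $S$, so that each union in (i) has one of them succeeding on all its members. If $I=\mathrm{Ex}^a$ with $a\in N$, also take $t_{n+k}=t_k^+$ for $k<n$. For $f\in\bigcup_iC_i$, divide the order word of $f$ immediately before the first $k<n$ such that $t_k$ succeeds on $f$.

In the $\mathrm{Ex}^a$ case with $a\in N$, this $k$ is the first letter below $n$ for which $n+k$ does not occur in the word. Extending the word cannot move it to the left. So in this case the resulting divided words form a monotone set.

Partition each $C_i$ according to the divided words of its members. Choose pieces by (ii), and let $x_i$ be the divided word of the piece chosen from $C_i$. If $i$ and $i'$ are nonadjacent, the right parts of $x_i$ and $x_{i'}$ share a letter, so $\{x_i,x_{i'}\}$ is an antichain. If they are adjacent, it is not an antichain, by Lemma 2. □

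Since $\prec$ is transitive, word graphs are comparability graphs. Thus the pentagon never occurs for the criteria of Theorem 2. Every complete graph occurs, by the words $(0\,1\cdots(i-1)\,|\,i)$.

Let $\mathcal O(I,S)$ be $\{S'\in I:S\subseteq S'\}$, ordered by inclusion. So $\mathcal O(I,\emptyset)$ is $I$ itself. We identify the elements of $\mathcal O(I,S)$ with the addable classes. The atoms are the singletons. Hence inclusions between Boolean combinations of elements, and addability of their unions, are first-order expressible in the order.

**Corollary 1.** *There is a first-order sentence about partial orders which, whatever $S$ is, holds in $\mathcal O(I,S)$ for $I=\mathrm{Ex}^*$ and $I=\mathrm{Bc}^m$, and fails for $I=\mathrm{Ex}^a$ with $a\in N$. In particular, no permutation of the computable functions carries $\mathrm{Ex}$ onto $\mathrm{Bc}$ or onto $\mathrm{Ex}^*$.*

*Proof.* Let $G$ be the word graph of
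$$(\lambda|0),\ (0|1),\ (01|2),\ (\lambda|012);\qquad (012|3),\ (0123|4),\ (01234|5),\ (012|345).$$
Each half consists of a triangle and a fourth vertex adjacent to no vertex of the triangle. All edges between the halves are present.

Suppose a monotone set of words represents $G$. Let $x\prec y$, with $x$ and $y$ in different halves. By transitivity, this relation persists when either of them is replaced by a nonadjacent member of its own half. Nonadjacency connects each half, so one half lies entirely below the other.

The words of the lower half are therefore prefixes of a common word. Let its triangle be $x_1\prec x_2\prec x_3$, and let $z$ be its fourth member. Since $z\not\prec x_3$, we have $\mathrm{word}(x_2)\sqsubseteq\mathrm{left}(x_3)\sqsubseteq\mathrm{word}(z)$. Monotonicity gives $\mathrm{word}(x_1)\sqsubseteq\mathrm{left}(x_2)\sqsubseteq\mathrm{left}(z)$. So $x_1\prec z$, a contradiction.

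Given addable classes $C_i$, one for each vertex of $G$, call $X\subseteq C_i$ *large* iff it conflicts with some $C_{i'}$. The sentence asserts that there are such classes satisfying (i) and the following conditions.

- Each $C_i$ is large.
- If a union of two subclasses of $C_i$ is large, one of them is large.
- If $i$ and $i'$ are adjacent, every large subclass of $C_i$ conflicts with every large subclass of $C_{i'}$.

For $\mathrm{Ex}^*$ and $\mathrm{Bc}^m$, $G$ occurs by Theorem 1(b). The large subclasses are then the infinite ones, and the sentence holds. On the other hand, the sentence implies (i) and (ii). So, by the proof of Theorem 2, it fails for $\mathrm{Ex}^a$ with $a\in N$. □

### 3.5. The theory of improvements

**Theorem 3.** *For every $I$ and every $S\in I$, true second-order arithmetic is one-one reducible to the first-order theory of $\mathcal O(I,S)$. The two are recursively isomorphic if the index set of $S$ is arithmetical, in particular if $S$ is empty or is the class identified by a machine.*

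*Proof.* Represent classes by their index sets. Membership in $I$ is an arithmetical property of such a set. So, for arithmetical $S$, the order is interpretable in second-order arithmetic. By padding of sentences and Myhill's isomorphism theorem [13], it suffices to give a many-one reduction in the other direction.

We first define a copy of $(V_\omega,\in)$, the hereditarily finite sets, from parameters. Split the numbers $\ge2$ into two infinite sets, the *names* and the *links*. Fix a relation $R$ on the names which is isomorphic to $(V_\omega,\in)$. Assign to each link $l$ a pair $(a_l,b_l)\in R$, using every pair infinitely often.

For a word $w$ of distinct numbers $\ge 2$, put $w^-=(\lambda|0w)$ and $w^+=(0w|1)$. List each of the divided words in the following table infinitely often.

| Divided word | Range | Class of functions |
|---|---|---|
| $a^-$ | $a\ge2$ | $A_a$ |
| $a^+$ | $a\ge2$ | $B_a$ |
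| $\lambda^+$ | | $Q$ |
| $(l\,a_l)^+$ | $l$ a link | $Y_l$ |
| $(l\,b_l)^+$ | $l$ a link | $Y'_l$ |

The sequence is tame with $c=2$. Theorem 1(c) gives functions $f_j$, and the last column names the class of those belonging to each word. Write the $j$th word as $w_j^-$ or $w_j^+$.

Put $A=\bigcup_aA_a$, $Y=\bigcup_lY_l$, and $Y'=\bigcup_lY'_l$. Let $B$ consist of all the $f_j$ outside $A$, and let $D$ be the union of the $A_a$ over the names $a$. The parameters are $A,B,D,Q,Y,Y'$, and all are addable. By Definition 2, classes $X\subseteq A$ and $O\subseteq B$ conflict iff
$$\text{for every }n\text{ there are }f_j\in X\text{ and }f_{j'}\in O\text{ with }j,j'\ge n\text{ and }w_j{\restriction}n\sqsubseteq w_{j'}{\restriction}n.\tag{4}$$

We make four first-order definitions.

- A class $X\subseteq A$ is *small* iff $X\cup B$ is addable.
- A *point* is a nonsmall $X\subseteq A$ such that $X\cup Q$ is addable, and every $O\subseteq B$ which conflicts with $X$ conflicts with every nonsmall subclass of $X$.
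- A *node* is a point $X\subseteq D$ such that $X'-X$ is small for every point $X'\supseteq X$.
- For nodes $X$ and $X'$, $X\mathrel{\varepsilon}X'$ holds iff, whenever $O\subseteq Y$ and $O'\subseteq Y'$ are such that $X\cup(Y-O)$ and $X'\cup(Y'-O')$ are addable, some point disjoint from $D$ conflicts with both $O$ and $O'$.

By (4), the small classes are the finite subclasses of $A$. Also $X\cup Q$ is addable iff $X$ meets only finitely many $A_a$. For an infinite $X$ almost contained in $A_a$, condition (4) depends only on $a$ and $O$. Such an $X$ conflicts with $B_a$ and with no other $B_b$. It follows that the points are the infinite subclasses of $A$ almost contained in a single $A_a$. The nodes are the subclasses of $D$ almost equal to $A_a$ for some name $a$.

**Claim 5.** If the nodes $X$ and $X'$ are almost equal to $A_a$ and $A_b$, then $X\mathrel{\varepsilon}X'$ iff $(a,b)\in R$.

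*Proof of Claim 5.* Suppose $(a,b)\in R$, and let $O$ and $O'$ be as in the definition. Choose $n>a,b$ at which (4) fails for both $(X,Y-O)$ and $(X',Y'-O')$. Choose a link $l\ge n$ with $(a_l,b_l)=(a,b)$. Since $(la){\restriction}n=a$ and $(lb){\restriction}n=b$, almost all of $Y_l$ is in $O$, and almost all of $Y'_l$ is in $O'$. The point $A_l$ conflicts with both.

Suppose $(a,b)\notin R$. Take $O=\bigcup_{a_l=a}Y_l$ and $O'=\bigcup_{b_l=b}Y'_l$. The letter $a$ occurs in no word of $Y-O$, and $b$ occurs in no word of $Y'-O'$. So the two unions in the definition are addable. A point disjoint from $D$ is almost contained in $A_l$ for some link $l$. It can conflict with both $O$ and $O'$ only if $l$ occurs in words of both. That would mean $(a_l,b_l)=(a,b)$, which is impossible. □

Now let the six parameters be arbitrary elements of the order, and keep the four definitions. Call two nodes *equivalent* iff their symmetric difference is small. Call the parameters *correct* iff the following first-order conditions hold.

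1. A union of two small classes is small.
2. Inequivalent nodes have small intersection, and $\varepsilon$ respects equivalence.
3. Each node is contained in an addable class which conflicts with every inequivalent node.

The parameters constructed above are correct. For condition 3, if $X$ is almost equal to $A_a$, use $X\cup\bigcup_{b\ne a}B_b$.

**Claim 6.** For any correct parameters, every set of equivalence classes of nodes has the form $\{[X]:X-Z\text{ is small}\}$ for some $Z\subseteq A$.

*Proof of Claim 6.* Choose a representative of each equivalence class. For each representative, choose a class as in condition 3 and a machine which $I$-identifies that class together with $S$. Inequivalent representatives receive different machines. So the representatives can be listed as a finite or infinite sequence $X_0,X_1,\ldots$.

For a set $K$ of indices, put $Z=\bigcup_{i\in K}\bigl(X_i-\bigcup_{j<i}X_j\bigr)$. The small class $\bigcup_{j<i}(X_i\cap X_j)$ contains $X_i-Z$ if $i\in K$, and it contains $X_i\cap Z$ if $i\notin K$. Since $X_i$ is not small, $X_i-Z$ is small iff $i\in K$. □

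By Claim 6, monadic second-order sentences about the nodes modulo equivalence, with the relation $\varepsilon$, translate effectively into first-order formulas in the parameters. The translation is faithful for all correct parameters.

One monadic sentence $\kappa$ characterizes $(V_\omega,\in)$ up to isomorphism. It asserts extensionality, the existence of the empty set and of each $x\cup\{y\}$, and that no proper subset of the domain contains the empty set and is closed under this operation. A sentence $\theta$ of second-order arithmetic has a standard translation to a monadic sentence $\theta'$ about $(V_\omega,\in)$. Then $\theta$ is true iff $\mathcal O(I,S)$ has correct parameters for which $\kappa$ and $\theta'$ hold. □

## 4. RELATED WORK AND FURTHER PROBLEMS

Case and Fulk [5] also asked about finding improvements algorithmically. Jain, Kötzing, and Stephan [9] answered both of their questions. No algorithm infinitely improves every machine which identifies a nondense class, but there are two algorithms such that each machine is infinitely improved by one of them. That paper also studies classes which can be added to every learnable class. Our results concern which improvements exist. They cannot be made effective in general, since there are continuum many word families.

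The closest earlier results are about unions of finitely many classes. The nonunion theorem is due to Bārzdiņš [3] and to the Blums [4], and Smith [16] showed that each additional machine makes a team stronger. These correspond to a single edge and to the complete graphs in Theorem 2. Pitt and Smith [11] determined the power of teams of which a given number of members must succeed. Apsītis *et al.* [1] showed that three classes with pairwise unions in Ex have their whole union in Ex. In Theorem 1(a) this appears as the fact that being an antichain is a condition on pairs.

Reference [2] determines which requirements on the unions of finitely many whole classes can be met. At that level every finite graph is a graph of conflicts. The restrictions in Theorem 2, and the difference between Ex and Bc in Corollary 1, appear once subclasses are controlled as well.

Several of our tools are known. Lemma 1 rests on [7] and on the amalgamation and patching of programs in [6]. Ranking machines by their apparent convergence, as in Lemma 2, is familiar from team learning [11]. Self-description and the withholding of values, used in Lemma 4, go back to [4, 6, 16]. The tree argument in that lemma is close in spirit to the use of labeled forests in Boolean hierarchies of partitions [14]. Theorem 3 is an analog of Simpson's theorem on the Turing degrees [15], with a different coding. Lu [10] recently gave an order-theoretic characterization of prediction by unrestricted, possibly noncomputable, learners. In that setting every countable class is learnable, so the conflicts studied here do not arise.

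The criterion $\mathrm{Bc}^*$ has to be excluded from our theorems. By Harrington's theorem in [6] it contains the class of all computable functions. Its order is therefore a power set algebra, whose theory is decidable.

We have not characterized all Ex-patterns. They include the word families of tame sequences, they form a proper subcollection of the word families, and Theorem 2 settles those given by finite graphs. It is also open whether every $\mathrm{Bc}^m$-pattern is a word family when $m>0$. Lastly, Theorem 1 shows that each of $\mathrm{Ex}^*$ and Bc is isomorphic to the restriction of the other to a suitable class of functions. We do not know whether the two orders are isomorphic.
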